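# Power laws for the Gauss-Newton Jacobian around the central path

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite programming, Gauss-Newton, central path, conditioning, error bound.
**MSC:** 90C22, 90C51, 65F35.

**Abstract**

If the Gauss-Newton Jacobian of a semidefinite program has smallest singular value $\sigma_*$ at the optimum, how small can this value become on the way there? We consider strictly feasible programs with orthonormal constraints and a unique, strictly complementary solution. The iterates are positive definite and bounded, their infeasibility is at most proportional to $\langle X,Z\rangle$, and the eigenvalues of $ZX$ differ by a factor of at most $\chi$. Up to factors depending only on the dimension, these bounds and $\chi$, the smallest singular value is at least $\sigma_*^{3/2}$ when $\chi<9$. The exponent $3/2$ is attained on the central path itself, and the estimate fails at $\chi=9$. For every fixed $\chi$ the smallest singular value is at least $\sigma_*^{5/2}$, and this is sharp for $\chi\ge300$. As a consequence, on bounded parts of the semidefinite cone, the Gauss-Newton merit function bounds the distance to the central path with a constant of sharp order $\sigma_*^{-3/2}$.

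## 1 The Gauss-Newton Jacobian

The aim of this note is to find out how much the Jacobian at the optimal solution says about the Jacobians that a path-following method meets earlier. The Gauss-Newton direction of [5] is attractive because its Jacobian keeps full rank at the optimum. Its convergence proof by Kruk and Wolkowicz [6], however, needs a lower bound on the smallest singular value along the whole traversed part of the central path. For linear programs the optimum is essentially the worst point, so the two requirements agree. We show that they differ for semidefinite programs, and by how much. The main results are Theorems 3.1 and 3.6.

Nonsingularity at the solution goes back to Alizadeh, Haeberly and Overton [1] for the symmetrized system. Nayakkankuppam and Overton [9] made it quantitative in a small ball about the solution. Sturm and Zhang [10] proved that the derivatives of central solutions with respect to the right-hand side stay bounded. Chiu and Zhang [3] bound the condition number of a reformulated Nesterov-Todd system, assuming tangent-space injectivity and a given linear bound on the distance from the iterates to the solution. Ding and Udell [4] give explicit square-root error bounds under strict complementarity. We know of no earlier result that bounds the Jacobian along the path in terms of its singular value at the solution.

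We study the pair
$$\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$
where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. The norm $\|\cdot\|$ is the Frobenius norm on matrices, the Euclidean norm on vectors and tuples, and the induced norm on operators. The spectral norm of a matrix is $\|\cdot\|_2$, and $\operatorname{sym}R=(R+R^t)/2$. For $s=(X,y,Z)$ and $\mu\ge0$, let
$$F_\mu(s):=\begin{bmatrix}\mathcal A^*(y)+Z-C\\ \mathcal A(X)-b\\ ZX-\mu I\end{bmatrix},\qquad F'(s)\begin{pmatrix}U\\ w\\ V\end{pmatrix}=\begin{bmatrix}\mathcal A^*(w)+V\\ \mathcal A(U)\\ ZU+VX\end{bmatrix},$$
with $U,V\in\mathbb S^n$. We write $\sigma(s)$ for the smallest singular value of $F'(s)$. The infeasibility $\delta(s)$ is the norm of the first two blocks of $F_\mu(s)$.

**Assumptions 1.1** *These conditions are in force in all that follows.*

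- *Both programs have positive definite feasible points.*
- *The constraints are orthonormal: $\mathcal A\mathcal A^*=I$.*
- *The optimal solution $s_*=(X_*,y_*,Z_*)$ is unique, and $\lambda:=\lambda_{\min}(X_*+Z_*)>0$.*
- *A number $M\ge1$ is given with $X_*,Z_*\preceq MI$.*

The second condition is a normalization. Without it, the constants below also depend on the extreme singular values of $\mathcal A$. For $\mu>0$ the central point $s_\mu$ is the positive definite zero of $F_\mu$, and $s_0:=s_*$. We take one fact from [5]; see also [6, Lemma 1.1].

**Lemma 1.1** *Under Assumptions 1.1, $\sigma_*:=\sigma(s_*)$ is positive.* □

The iterates of interest lie in the sets
$$\mathcal B:=\{s\mid 0\preceq X\preceq MI,\ 0\preceq Z\preceq MI\},$$
$$\mathcal N(\chi):=\{s\in\mathcal B\mid X,Z\succ0,\ \ \lambda_{\max}(ZX)\le\chi\,\lambda_{\min}(ZX),\ \ \delta(s)\le M\langle X,Z\rangle\},\qquad\chi\ge1 .$$
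Central points in $\mathcal B$ belong to $\mathcal N(1)$. Large values of $\chi$ give the wide neighbourhoods of long-step methods.

We write $a\lesssim a'$ when $a\le c\,(nM)^c\,a'$ for an absolute constant $c$.

## 2 Jacobian and duality gap

This section collects the estimates needed later. Lemmas 2.2 to 2.5 build a scaling in which the solution is well conditioned, and use it at points with a small gap. Lemma 2.6 deals with the remaining points.

We first eliminate the linear equations. Let $L=\ker\mathcal A$, and let $\mathcal P$ and $\mathcal Q=\mathcal A^*\mathcal A$ be the orthogonal projections onto $L$ and $L^\perp$. Put
$$\sigma_L(s):=\min\{\|ZU+VX\|\mid U\in L,\ V\in L^\perp,\ \|(U,V)\|=1\}.$$

**Lemma 2.1** *For $s\in\mathcal B$ we have $\sigma(s)\le\sigma_L(s)\lesssim\sigma(s)$.*

**Proof.** For the first inequality, apply $F'(s)$ to $(U,-\mathcal A(V),V)$. For the second, take any $ds=(U,w,V)$ and let $r=\|F'(s)ds\|$. Then $\|\mathcal QU\|\le r$, $\|\mathcal PV\|\le r$ and $\|w\|\le r+\|V\|$. Hence
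$$\sigma_L(s)\,\|(\mathcal PU,\mathcal QV)\|\le\|Z(\mathcal PU)+(\mathcal QV)X\|\le3Mr .$$
Since $\sigma_L(s)\le2M$, it follows that $\sigma_L(s)\|ds\|\lesssim r$. □

Choose an orthonormal basis in which $X_*=\operatorname{diag}(x_i)$ and $Z_*=\operatorname{diag}(z_i)$. The sets $B=\{i\mid x_i>0\}$ and $N=\{i\mid z_i>0\}$ partition the indices, and $d_i:=x_i+z_i$ lies in $[\lambda,M]$. Define two commuting operators on $\mathbb S^n$ and two scalars by
$$(\mathcal DY)_{ij}=\frac{d_i+d_j}2\,Y_{ij},\qquad(\mathcal TY)_{ij}=\frac{x_i+x_j}{d_i+d_j}\,Y_{ij},\qquad\kappa:=\frac{\sigma_*}{\sqrt2},\qquad\nu:=\kappa\lambda .$$
The operator $\mathcal T$ is the derivative at $X_*-Z_*$ of the projection onto the semidefinite cone, familiar from nonsmooth Newton methods [2]. Let $\mathcal E=\mathcal T-\mathcal T^2$.

**Lemma 2.2** *The self-adjoint operator $\mathcal G=\mathcal P-\mathcal T$ has an inverse $\mathcal H$, and*
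$$\kappa\le\lambda,\qquad\|\mathcal D^{-1/2}\mathcal H\mathcal D^{-1/2}\|\le\frac1\kappa,\qquad\|\mathcal D^{-1/2}\mathcal H\mathcal E^{1/2}\|\le\sqrt{\frac2\kappa}. \tag{1}$$

**Proof.** Write $Y=U-V$ with $U\in L$ and $V\in L^\perp$, and let $R=Z_*U+VX_*$. Then $\operatorname{sym}R=\mathcal D\mathcal GY$. Moreover
$$R_{ij}R_{ji}=z_iz_jU_{ij}^2+x_ix_jV_{ij}^2\ge0,$$
so $\|\operatorname{sym}R\|\ge\|R\|/\sqrt2\ge\kappa\|Y\|$. Thus $\mathcal H$ exists and $\|\mathcal H\mathcal D^{-1}\|\le1/\kappa$.

As $\|\mathcal G\|\le1$, we get $1/\lambda=\|\mathcal G\mathcal H\mathcal D^{-1}\|\le1/\kappa$. The operator $\mathcal D^{-1/2}\mathcal H\mathcal D^{-1/2}$ is self-adjoint and similar to $\mathcal H\mathcal D^{-1}$, which gives the second bound.

Finally, expand $(\mathcal G+\mathcal T)^2=\mathcal G+\mathcal T$ and multiply by $\mathcal H$ on both sides to obtain
$$\mathcal H\mathcal E\mathcal H=I+(\mathcal T-\tfrac12I)\mathcal H+\mathcal H(\mathcal T-\tfrac12I).$$
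Since $\|\mathcal T-\frac12I\|\le\frac12$, this yields $\|\mathcal D^{-1/2}\mathcal H\mathcal E\mathcal H\mathcal D^{-1/2}\|\le1/\lambda+1/\kappa\le2/\kappa$. □

We now introduce the scaling. Let $\bar X=\operatorname{diag}(\bar x_i)$, where $\bar x_i=x_i$ on $B$ and $\bar x_i=\nu/z_i$ on $N$, and let $\bar Z=\nu\bar X^{-1}$. For primal matrices ($U,X,X_*$) and dual matrices ($V,Z,Z_*$), respectively, write
$$\hat U=\bar X^{-1/2}U\bar X^{-1/2},\qquad\hat V=\bar Z^{-1/2}V\bar Z^{-1/2}.$$
Then $\langle\hat U,\hat V\rangle=\langle U,V\rangle/\nu$, and $\hat X_*,\hat Z_*$ are the coordinate projections on $B$ and $N$.

**Lemma 2.3** *For all $U,V\in\mathbb S^n$,*
$$\max\Big\{\|\hat U_{BB}\|,\frac{\|U\|}{\sqrt{M\lambda}}\Big\}\le\|\hat U_{NN}\|+2\|\hat U_{NB}\|+\frac M\nu\|\mathcal QU\|, \tag{2a}$$
$$\max\Big\{\|\hat V_{NN}\|,\frac{\|V\|}{\sqrt{M\lambda}}\Big\}\le\|\hat V_{BB}\|+2\|\hat V_{NB}\|+\frac M\nu\|\mathcal PV\|. \tag{2b}$$

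**Proof.** Let $Y$ be the symmetric matrix with zero diagonal blocks and $Y_{ij}=\sqrt{z_i/x_j}\,U_{ij}=\sqrt\nu\,\hat U_{ij}$ for $i\in N$, $j\in B$. With $U_{NN}$ padded by zeros,
$$\mathcal GU=(I-\mathcal T)U-\mathcal QU=U_{NN}+\mathcal E^{1/2}Y-\mathcal QU .$$
Apply $\mathcal D^{-1/2}\mathcal H$ and use (1) to get
$$\|\mathcal D^{-1/2}U\|\le\frac1\kappa\|\mathcal D^{1/2}U_{NN}\|+\sqrt{\frac2\kappa}\sqrt{2\nu}\,\|\hat U_{NB}\|+\frac{\sqrt M}\kappa\|\mathcal QU\| .$$
The inequality $(d_i+d_j)/2\le d_id_j/\lambda$ gives
$$\|\mathcal D^{1/2}U_{NN}\|\le\frac{\nu}{\sqrt\lambda}\|\hat U_{NN}\|,\qquad\|\mathcal D^{-1/2}U\|\ge\sqrt\lambda\,\|\hat U_{BB}\| .$$
Also $\|\mathcal D^{-1/2}U\|\ge\|U\|/\sqrt M$. Dividing by $\sqrt\lambda$ and using $\lambda\le M$ proves (2a). Exchanging primal and dual replaces $\mathcal G$ by $-\mathcal G$ and proves (2b). □

The next lemma locates a point in the scaled space by means of the normalized error
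$$e(s):=\frac{\langle X,Z\rangle+\delta(s)}\nu .$$
Its proof starts from a standard orthogonality argument, as in [7].

**Lemma 2.4** *For $s\in\mathcal B$ and $e=e(s)$,*
$$\|\hat X-\hat X_*\|+\|\hat Z-\hat Z_*\|\lesssim e+\sqrt e,\qquad\|X-X_*\|+\|Z-Z_*\|\lesssim\sqrt\lambda\,(e+\sqrt e).$$

**Proof.** Let $U=X-X_*$ and $V=Z-Z_*$. Both $\|\mathcal QU\|$ and $\|\mathcal PV\|$ are at most $\delta(s)$, so $|\langle U,V\rangle|\le2\sqrt n\,M\delta(s)$. Therefore
$$\nu(\operatorname{trace}\hat X_{NN}+\operatorname{trace}\hat Z_{BB})=\langle X,Z_*\rangle+\langle X_*,Z\rangle=\langle X,Z\rangle-\langle U,V\rangle\lesssim\nu e. \tag{3}$$
Put $\eta=\|\hat U_{BB}\|$. Because $\hat X\succeq0$,
$$\|\hat U_{NN}\|\le\operatorname{trace}\hat X_{NN}\lesssim e,\qquad\|\hat U_{NB}\|^2\le\operatorname{trace}\hat X_{NN}\cdot\operatorname{trace}\hat X_{BB}\lesssim e(1+\eta).$$
Now (2a) gives $\eta\lesssim e+\sqrt e+\sqrt{e\eta}$, and hence $\eta\lesssim e+\sqrt e$. So every block of $\hat U$, and the right side of (2a), is $\lesssim e+\sqrt e$. The argument for $V$ is the same. □

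When $e(s)$ is small, no centrality is needed.

**Lemma 2.5** *There is an $e_0$, depending only on $n$ and $M$, with $1\lesssim e_0\le1$ and the following property. If $s'\in\mathcal B$, $e(s')\le e_0$, and $s=(X,y,Z)$ lies on the segment from $s_*$ to $s'$, then*
$$\|\operatorname{sym}(ZU+VX)\|\gtrsim\kappa\sqrt\lambda\,\|(U,V)\|\qquad\text{for all }U\in L,\ V\in L^\perp .$$

**Proof.** The matrix $E_*=\hat Z_*\hat U+\hat V\hat X_*$ has blocks $\hat U_{NN}$, $\hat U_{NB}+\hat V_{NB}$, $0$, $\hat V_{BB}$ in positions $NN$, $NB$, $BN$, $BB$. Put
$$a=\|E_*\|,\qquad h=\|(\hat U_{NB},\hat V_{NB})\|,\qquad t=\|(\hat U,\hat V)\| .$$
By (2), both $\|\hat U_{BB}\|$ and $\|\hat V_{NN}\|$ are at most $a+2h$. Since $\langle\hat U,\hat V\rangle=0$,
$$h^2=\|\hat U_{NB}+\hat V_{NB}\|^2+\langle\hat U_{NN},\hat V_{NN}\rangle+\langle\hat U_{BB},\hat V_{BB}\rangle\le a^2+2a(a+2h).$$
Hence $h\le5a$ and $t\le18a$.

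Define a linear map on $\mathbb R^{n\times n}$, of norm at most $\sqrt2$, by
$$\pi(E)_{ij}=\frac{\bar x_jE_{ij}+\bar x_iE_{ji}}{\bar x_i+\bar x_j}.$$
It leaves the symmetric diagonal blocks of $E_*$ unchanged. For $i\in N$ and $j\in B$ we have $\bar x_i\le\kappa\le\lambda\le\bar x_j$, so the weight of $E_{ij}$ is at least $1/2$. Thus $\|\pi(E_*)\|\ge a/\sqrt2\ge t/26$.

By Lemma 2.4 we can choose $e_0$ so that $\|\hat X-\hat X_*\|+\|\hat Z-\hat Z_*\|\le1/80$ on the whole segment. Then $E=\hat Z\hat U+\hat V\hat X$ satisfies $\|\pi(E)\|\ge t/52$. With $R=ZU+VX$ we have $E=\nu^{-1}\bar X^{1/2}R\bar X^{-1/2}$, and so
$$\pi(E)_{ij}=\frac1\nu\,\frac{2\sqrt{\bar x_i\bar x_j}}{\bar x_i+\bar x_j}\,(\operatorname{sym}R)_{ij}.$$
Therefore $t\le52\|\operatorname{sym}R\|/\nu$. Finally, $\|(U,V)\|\lesssim\sqrt\lambda\,t$ by (2). □

The last lemma of this section is the source of the number 9. Its closest predecessor is the condition $\|X^{1/2}ZX^{1/2}-\mu I\|_2\le\mu/2$ of Monteiro and Zanjácomo [8] for nonsingularity of the symmetrized system, which corresponds to $\chi\le3$.

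**Lemma 2.6** *Let $0\prec X,Z\preceq MI$, and let the eigenvalues of $ZX$ lie in $[\omega,\chi\omega]$ with $\omega>0$. For $U,V\in\mathbb S^n$ with $\langle U,V\rangle=0$, put $R=ZU+VX$ and*
$$\ell=\omega\max\{\|X^{-1/2}UX^{-1/2}\|,\ \|Z^{-1/2}VZ^{-1/2}\|\}.$$
*Then*
$$\ell\le\frac M{\sqrt\omega}\|R\|, \tag{4a}$$
$$\ell\le\sqrt{\frac8{9-\chi}}\ \|\operatorname{sym}R\|\qquad\text{if }\chi<9. \tag{4b}$$

**Proof.** Transposing $R$ exchanges primal and dual, so it suffices to bound the norm of $U'=\omega X^{-1/2}UX^{-1/2}$. We may assume $U'\neq0$. Let $W=X^{1/2}ZX^{1/2}/\omega$, and let $S$ and $K$ be the symmetric and skew parts of
$$E=X^{1/2}RX^{-1/2}=WU'+X^{1/2}VX^{1/2}.$$
Work in an eigenbasis of $W$, whose eigenvalues $w_i$ lie in $[1,\chi]$. Using $\langle U,V\rangle=0$,
$$K_{ij}=\frac{w_i-w_j}2\,U'_{ij},\qquad\langle U',S\rangle=\sum_{i,j}\frac{w_i+w_j}2\,(U'_{ij})^2 .$$
In particular $\|U'\|\le\|S\|\le\|E\|$. Since $X\succeq\omega Z^{-1}\succeq(\omega/M)I$, we have $\|E\|\le M\|R\|/\sqrt\omega$, which proves (4a).

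Suppose $\chi>1$. With $k=|w_i-w_j|/2$ we have $(w_i+w_j)/2\ge1+k\ge1+2k^2/(\chi-1)$. Hence
$$\|U'\|\|S\|\ge\|U'\|^2+\frac2{\chi-1}\|K\|^2\ge\sqrt{\frac8{\chi-1}}\ \|U'\|\|K\| .$$
So $\|K\|^2\le\frac{\chi-1}8\|S\|^2$. This also holds for $\chi=1$, where $K=0$. As $E$ and $R$ are similar,
$$\frac{9-\chi}8\|S\|^2\le\|S\|^2-\|K\|^2=\operatorname{trace}E^2=\operatorname{trace}R^2\le\|\operatorname{sym}R\|^2,$$
and (4b) follows. □

## 3 Conditioning of the iterates

We first combine the lemmas into lower bounds and apply them to the merit function. We then construct programs that attain the exponents.

**Theorem 3.1** *Under Assumptions 1.1, let $s\in\mathcal N(\chi)$.*

1. *If $\chi<9$, then $\ \sigma(s)\gtrsim\sqrt{9-\chi}\ \sigma_*\sqrt\lambda\gtrsim\sqrt{9-\chi}\ \sigma_*^{3/2}$.*
2. *For every $\chi\geq1$, $\ \sigma(s)\gtrsim\chi^{-3/2}\sigma_*^{3/2}\lambda\gtrsim\chi^{-3/2}\sigma_*^{5/2}$.*

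**Proof.** Recall that $\sigma_*/\sqrt2=\kappa\le\lambda\le M$. This gives the second inequality in each part. If $e=e(s)\le e_0$, the first inequalities follow from Lemmas 2.5 and 2.1.

Let $e>e_0$ and $\omega=\lambda_{\min}(ZX)$. By the definition of $\mathcal N(\chi)$,
$$\nu\lesssim\nu e\le(1+M)\langle X,Z\rangle\lesssim\chi\omega. \tag{5}$$
Lemma 2.4 gives $\|\hat X\|_2,\|\hat Z\|_2\lesssim e$. Take $U\in L$ and $V\in L^\perp$, with $R$ and $\ell$ as in Lemma 2.6. The matrix $T=\bar X^{-1/2}X^{1/2}$ satisfies $TT^t=\hat X$ and $\hat U=T(X^{-1/2}UX^{-1/2})T^t$. Thus
$$\|\hat U\|\lesssim e\ell/\omega\lesssim\chi\ell/\nu,$$
and likewise for $\hat V$. By (2),
$$\|(U,V)\|\lesssim\frac{\chi\,\ell}{\kappa\sqrt\lambda}.$$
Part 1 now follows from (4b) and Lemma 2.1. For part 2, (4a) and (5) give $\ell\lesssim\sqrt{\chi/(\kappa\lambda)}\,\|R\|$. □

In particular, if the traversed part of the central path lies in $\mathcal B$, the constant $\sigma_{\min}$ of [6, Theorem 3.3] can be taken of order $\sigma_*^{3/2}$. It can be taken of order $\sigma_*$ when the complementarity margin $\lambda$ is of order one.

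The error bound of [6, Lemma 2.5] assumes that $s$ is already within $\sigma(s_\mu)/2$ of $s_\mu$. We can now extend it to all of $\mathcal B$, with a constant independent of $\mu$.

**Corollary 3.2** *Under Assumptions 1.1, let $\mu\ge0$ and $s_\mu\in\mathcal B$. For every $s\in\mathcal B$, feasible or not,*
$$\|s-s_\mu\|\lesssim\frac{\|F_\mu(s)\|}{\sigma_*\sqrt\lambda}\lesssim\frac{\|F_\mu(s)\|}{\sigma_*^{3/2}}.$$

**Proof.** Let $r=\|F_\mu(s)\|$. Since $F_\mu$ is quadratic,
$$F_\mu(s)=F'\big(\tfrac12(s+s_\mu)\big)(s-s_\mu). \tag{6}$$

First let $\mu=0$, so that $\nu e(s)\lesssim r$. If $e(s)\le e_0$, use (6) with Lemmas 2.5 and 2.1. Otherwise Lemma 2.4 gives $\|X-X_*\|+\|Z-Z_*\|\lesssim\sqrt\lambda\,r/\nu$, and $\|y-y_*\|\le r+\|Z-Z_*\|$.

Now let $\mu>0$, and let $\theta\in(0,1/10]$ be chosen below. Suppose $r<\theta\mu$. The eigenvalues of $ZX$ are within $r$ of $\mu$, so $X,Z\succ0$ and
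$$(1-\theta)\mu X^{-1}\preceq Z\preceq(1+\theta)\mu X^{-1}.$$
Let $\xi_i$ be the eigenvalues of $X_\mu^{-1}X$. As in (3),
$$(1-\theta)\mu\sum_i(\xi_i+\xi_i^{-1})\le\langle X,Z_\mu\rangle+\langle X_\mu,Z\rangle\le(2+\theta)n\mu+2\sqrt n\,M\theta\mu .$$
Hence $\sum_i(\xi_i+\xi_i^{-1}-2)\lesssim\theta$. Choose $\theta\gtrsim1$ small enough to force $\xi_i\in[0.9,1.1]$ for all $i$. Then
$$0.9X_\mu\preceq X\preceq1.1X_\mu,\qquad0.8Z_\mu\preceq Z\preceq1.25Z_\mu .$$
The midpoint in (6) obeys the same inequalities and has infeasibility at most $\mu/20$. It therefore lies in $\mathcal N(2)$, and Theorem 3.1 applies.

If instead $r\ge\theta\mu$, then $\|F_0(s)\|+\|F_0(s_\mu)\|\le r+2\sqrt n\,\mu\lesssim r$. Apply the case $\mu=0$ to both $s$ and $s_\mu$. □

We turn to the examples. Each is specified by a subspace $L$ and a diagonal, strictly complementary pair $X_*,Z_*\succeq0$. The operator $\mathcal A$ is given by an orthonormal basis of $L^\perp$, and $b=\mathcal A(X_*)$, $C=Z_*$. Every optimal pair satisfies $Z_*(X-X_*)+(Z-Z_*)X_*=0$, so uniqueness follows once $\sigma_L(s_*)>0$. By Lemmas 2.1 and 2.2, the bounds $\sigma_L(s_*)\ge c\epsilon$ and $\lambda=O(\epsilon)$ together give $\sigma_*=\Theta(\epsilon)$. Here and below, $c>0$ does not depend on $\epsilon$.

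**Lemma 3.3** *For $0<\epsilon<1$, the program*
$$\min\{X_{11}+\epsilon X_{22}\mid X_{33}=X_{44}=1,\ X_{12}=\epsilon X_{34},\ X\in\mathbb S^4_+\},$$
*with normalized constraints, satisfies Assumptions 1.1 with $M=2$, and $\sigma_*=\Theta(\epsilon)$. At $\mu=\epsilon^{3/2}$ we have $s_\mu\in\mathcal B$ and $\sigma(s_\mu)\le2\epsilon^{3/2}$. There is also a feasible $s\in\mathcal B$ with $\|F_0(s)\|=O(\epsilon^{3/2})$ and $\|s-s_*\|\ge1/2$.*

**Proof.** The central path and its limit are given by
$$X_\mu=\operatorname{diag}(\mu,\mu/\epsilon,1,1),\qquad Z_\mu=\operatorname{diag}(1,\epsilon,\mu,\mu),$$
so $\lambda=\epsilon$. For $U\in L$ and $V\in L^\perp$ there are scalars $u,v$ with
$$(U_{12},U_{34})=u\,(\epsilon,1),\qquad(V_{12},V_{34})=v\,(1,-\epsilon).$$
The remaining free entries are $V_{33}$, $V_{44}$, and the other entries of $U$ in rows 1 and 2. At $\mu=0$, each of them appears alone in an entry of $R=Z_\mu U+VX_\mu$, with a coefficient of at least $\epsilon$. Also $R_{12}=\epsilon u$ and $R_{34}=-\epsilon v$. Hence $\sigma_L(s_*)\ge c\epsilon$.

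At $\mu=\epsilon^{3/2}$, take $u=1$, $v=-\epsilon^{1/2}$, and all other entries zero. The only nonzero entries of $R$ are $R_{34}=R_{43}=2\mu$, so $\sigma(s_\mu)\le2\mu$.

With the same $U$ and $V$, the pair $X=X_\mu+U/2$, $Z=Z_\mu+V/2$ is feasible, positive definite and bounded by $2I$. It has $X_{34}=1/2$ and
$$ZX=\mu I+\tfrac12R+\tfrac\mu4\operatorname{diag}(-1,-1,1,1). \qquad\square$$

Off the central path, the examples come from stretching a fixed configuration by a diagonal congruence. Let $n\in\{3,5\}$, and let $G=\operatorname{diag}(g_i)$ be the leading $n\times n$ part of $\operatorname{diag}(\epsilon,\epsilon^{1/2},1,\epsilon,1)$. Let $\Gamma$ be the list of positions $(12,13,23)$ if $n=3$, and $(12,13,23,45)$ if $n=5$. Write $Y_\Gamma$ for the vector of entries of $Y$ in these positions. A position is identified with its transpose.

**Lemma 3.4** *Fix symmetric matrices $\tilde X,\tilde Z,\tilde U,\tilde V$ whose off-diagonal entries vanish outside $\Gamma$. Suppose that*

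- *$0\prec\tilde X,\tilde Z\preceq MI$;*
- *$\tilde U$ and $\tilde V$ have zero diagonals, $\tilde U_{12}\ne0$ and $\tilde U_{23}=1$;*
- *each of $\tilde X_\Gamma,\tilde U_\Gamma$ is orthogonal to each of $\tilde Z_\Gamma,\tilde V_\Gamma$.*

*Then for $0<\epsilon<1$ there is a program satisfying Assumptions 1.1 with $\sigma_*=\Theta(\epsilon)$. It has a feasible point $s\in\mathcal B$ at which $ZX$ is similar to $\epsilon^2\tilde Z\tilde X$ and*
$$\sigma(s)\le\epsilon^{3/2}\,\|G^{-1}(\tilde Z\tilde U+\tilde V\tilde X)G\|. \tag{7}$$

**Proof.** Let $B=\{i\mid g_i=1\}$, and let $N$ be its complement. Put $\mathcal S=\operatorname{span}\{\tilde X_\Gamma,\tilde U_\Gamma\}$ and
$$L=\{GU'G\mid U'\in\mathbb S^n,\ U'_{BB}=0,\ U'_\Gamma\in\mathcal S\}.$$
Then $L^\perp$ consists of the matrices $\epsilon^2G^{-1}V'G^{-1}$ for which $V'$ vanishes outside $\Gamma$ and the block $BB$, and $V'_\Gamma\perp\mathcal S$.

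Set $X=G\tilde XG$ and $Z=\epsilon^2G^{-1}\tilde ZG^{-1}$. Let $X_*$ keep only the diagonal entries of $X$ indexed by $B$, and let $Z_*$ keep only those of $Z$ indexed by $N$. Then $X-X_*\in L$ and $Z-Z_*\in L^\perp$, so $(X,Z)$ is strictly feasible. All four matrices are bounded by $MI$, and $\lambda=\Theta(\epsilon)$.

Let $U=GU'G\in L$, $V=\epsilon^2G^{-1}V'G^{-1}\in L^\perp$, and $R=Z_*U+VX_*$. In the block $BB$ we have $U_{ij}=0$ and $|R_{ij}|\ge c|V_{ij}|$. At any other position outside $\Gamma$ we may take $i\in N$, and then $V_{ij}=0$ and $|R_{ij}|\ge c\epsilon|U_{ij}|$. For $ij\in\Gamma$ with $i<j$,
$$R_{ij}=\epsilon^2\frac{g_j}{g_i}E_{ij},\qquad E_{12}=\tilde Z_{11}U'_{12},\qquad E_{ij}=\tilde Z_{ii}U'_{ij}+\tilde X_{jj}V'_{ij}\quad(ij\ne12).$$

The map $(U'_\Gamma,V'_\Gamma)\mapsto E_\Gamma$ on $\mathcal S\times\mathcal S^\perp$ does not depend on $\epsilon$, and it is injective. Indeed, if $E_\Gamma=0$, then $U'_{12}=0$ and each other $V'_{ij}$ is a negative multiple of $U'_{ij}$. Orthogonality of $U'_\Gamma$ and $V'_\Gamma$ makes all coordinates except $V'_{12}$ vanish, and $V'_\Gamma\perp\tilde U_\Gamma$ then gives $V'_{12}=0$.

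On $\Gamma$ the weights $\epsilon^2g_j/g_i$ are at least $\epsilon^{3/2}$, while $g_ig_j$ and $\epsilon^2/(g_ig_j)$ are at most $\epsilon^{1/2}$. Hence
$$\|R_\Gamma\|\ge c\,\epsilon^{3/2}\|(U'_\Gamma,V'_\Gamma)\|\ge c\,\epsilon\,\|(U_\Gamma,V_\Gamma)\| .$$
Altogether $\sigma_L(s_*)\ge c\epsilon$.

For (7), take $U'=\tilde U$ and $V'=\tilde V$. Then $ZU+VX=\epsilon^2G^{-1}(\tilde Z\tilde U+\tilde V\tilde X)G$ and $U_{23}=\epsilon^{1/2}$. □

The similarity in (7) shrinks the entries below the diagonal. We therefore look for configurations in which $\tilde Z\tilde U+\tilde V\tilde X$ is strictly lower triangular.

**Lemma 3.5** *There are two families of programs satisfying Assumptions 1.1 with $M=27$ and $\sigma_*=\Theta(\epsilon)$, such that*

1. *in the first, $n=3$ and some feasible $s\in\mathcal N(9)$ has $\sigma(s)\le6\epsilon^2$;*
2. *in the second, $n=5$ and some feasible $s\in\mathcal N(300)$ has $\sigma(s)\le96\epsilon^{5/2}$.*

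**Proof.** For the first family, apply Lemma 3.4 to
$$\tilde X=\begin{bmatrix}3&0&0\\0&1&0\\0&0&1\end{bmatrix},\quad\tilde Z=\begin{bmatrix}1&0&-2\\0&1&0\\-2&0&7\end{bmatrix},\quad\tilde U_\Gamma=(1,0,1),\quad\tilde V_\Gamma=(1,0,-1).$$
The eigenvalues of $\tilde Z\tilde X$ are $1,1,9$. The matrix $\tilde Z\tilde U+\tilde V\tilde X$ equals $4$ in entries $(2,1)$ and $(3,2)$ and vanishes elsewhere. So (7) gives $\sigma(s)\le4\sqrt2\,\epsilon^2$.

For the second family, take
$$\tilde X=\begin{bmatrix}20&-4&0\\-4&6&-2\\0&-2&1\end{bmatrix}\oplus\begin{bmatrix}5&4\\4&5\end{bmatrix},\qquad\tilde Z=\begin{bmatrix}1&-2&0\\-2&6&-4\\0&-4&20\end{bmatrix}\oplus\begin{bmatrix}5&-4\\-4&5\end{bmatrix},$$
$$\tilde U_\Gamma=(-2,2,1,0),\qquad\tilde V_\Gamma=(1,2,-2,0).$$
Both matrices are positive definite. We have $\tilde X_\Gamma=(-4,0,-2,4)$ and $\tilde Z_\Gamma=(-2,0,-4,-4)$, so the four orthogonality relations hold. The nonzero blocks of $\tilde Z\tilde U$ and $\tilde V\tilde X$ are
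$$\begin{bmatrix}4&-2&0\\-20&0&2\\48&20&-4\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-4&2&0\\20&0&-2\\48&-20&4\end{bmatrix}.$$
Their sum has the single nonzero entry $96$, at $(3,1)$. So (7) gives $\sigma(s)\le96\epsilon^{5/2}$.

The first block of $\tilde Z\tilde X$ has trace $108$, and its inverse has trace $11/4$. The second block is $9I$. All eigenvalues thus lie in $[4/11,108]$, and their ratio is at most $297$. □

To state the outcome, call $p$ *admissible for $\chi$* if for all $n$ and $M$ there is a $c>0$ such that
$$\sigma(s)\ge c\,\sigma_*^{\,p}$$
for every program of order $n$ satisfying Assumptions 1.1 and every $s\in\mathcal N(\chi)$. Let $p(\chi)$ be the infimum of the admissible exponents.

**Theorem 3.6** *The exponent $p(\chi)$ satisfies*
$$p(\chi)=\tfrac32\quad(1\le\chi<9),\qquad2\le p(\chi)\le\tfrac52\quad(9\le\chi<300),\qquad p(\chi)=\tfrac52\quad(\chi\ge300).$$
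*The same holds if only feasible points are considered. The exponent $3/2$ cannot be lowered on the central path, nor in Corollary 3.2.*

**Proof.** The upper bounds are Theorem 3.1. The sets $\mathcal N(\chi)$ increase with $\chi$, so the remaining claims follow by letting $\epsilon\to0$ in Lemmas 3.3 and 3.5. □

## 4 Towards intermediate neighbourhoods

None of these losses occurs in linear programming, where variables and directions are diagonal. Let $s\in\mathcal N(\chi)$, with diagonals $x,z$ and $\omega=\min_ix_iz_i$. For orthogonal $u,v$,
$$\sum_i(z_iu_i+x_iv_i)^2\ge\omega\sum_i\frac{(z_iu_i+x_iv_i)^2}{x_iz_i}=\omega\sum_i\frac{z_i^2u_i^2+x_i^2v_i^2}{x_iz_i}\ge\frac1\chi\sum_i(z_i^2u_i^2+x_i^2v_i^2).$$
By (3), $\langle X,Z_*\rangle+\langle X_*,Z\rangle\lesssim\chi\omega$, so $X_*\lesssim\chi X$ and $Z_*\lesssim\chi Z$ entrywise. This is the near-monotonicity of the central path used by Vavasis and Ye [11]. Hence $\sigma(s)\gtrsim\chi^{-3/2}\sigma_*$, and the exponent is $1$ for every $\chi$.

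The number 9 also marks where the overdetermined system starts to pay off. The square Jacobian of [1] replaces $ZU+VX$ by its symmetric part. Part 1 of Theorem 3.1 holds for it too, because Lemma 2.5 and (4b) involve only $\operatorname{sym}R$ and the proof of Lemma 2.1 is unchanged.

Part 2 has no such analogue for any $\chi>9$. In the first family of Lemma 3.5, change $\tilde Z_{22}$ to $\zeta=9/\chi<1$, and take $\tilde U_\Gamma=(u,0,1)$ and $\tilde V_\Gamma=(v_1,0,v_2)$. The equation $\operatorname{sym}(ZU+VX)=0$ becomes
$$u-2+v_1+\epsilon(\zeta u+3v_1)=0,\qquad\zeta+v_2+\epsilon(7-2u+v_2)=0,$$
which determines $v_1$ and $v_2$. As $\epsilon\to0$, the inner product $uv_1+v_2$ tends to $2u-u^2-\zeta$. This is negative at $u=0$ and positive at $u=1$. For small $\epsilon$, some $u\in(0,1)$ therefore meets the hypotheses of Lemma 3.4. The symmetrized Jacobian is then singular at a feasible point of $\mathcal N(\chi)$, while the Gauss-Newton Jacobian still obeys Theorem 3.1.

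We have not determined $p(\chi)$ for $9\le\chi<300$. The number 300 comes from one convenient example, and we do not know whether the exponent passes through further thresholds before reaching $5/2$. The polynomial dependence on $n$ and $M$ has not been optimized either.
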